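# EXACT LIMITS OF TRUSTWORTHY CAUSAL DISCOVERY WITH LATENT VARIABLES AND INDEPENDENCE TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many methods for linear non-Gaussian causal discovery assume that each latent variable has two pure children, and test independence between linear combinations computed from covariances. A recent algorithm of this kind is trustworthy: it raises an error when the assumption fails, provided that the true graph is identifiable and has no "pathological" variable. The last proviso was presented as a technical convenience. We show that no algorithm of this kind can do without it. Replacing a chain of latent variables by a chain of triangles gives an identifiable model with fewer latent variables that passes and fails the same tests. We then prove that this is the only obstruction. This determines exactly which pure-children graphs can be certified, both against identifiable graphs and against arbitrary ones, and one polynomial-time algorithm attains both limits. Finally, a bivariate check that is not an independence test makes the algorithm trustworthy with neither proviso.

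## 1 INTRODUCTION

Causal relations among latent variables can be learned only under structural assumptions. A common one asks for two pure children per latent variable (Cai et al., 2019; Xie et al., 2020; 2022; Jin et al., 2024). Li & Liu (2025) gave a polynomial-time algorithm under this assumption and proved it *trustworthy*: if the assumption fails, it raises an error. Their guarantee requires the true graph to be identifiable and free of what they call pathological variables. They describe the second requirement as technical and not strictly necessary.

When an algorithm of this kind returns a graph without complaint, what else could the truth be? Fig. 1 shows that the question matters. Both graphs are identifiable, and only (a) satisfies the pure children assumption. They disagree on the number of latent variables and on whether $Q$ causes $H_2$. Yet every algorithm that reads covariances and asks independence questions can be made to return the same answer on both.

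```
(a)  P ──> W1 ──> W2 ──> Q        (b)  P ─────> S ─────> Q
           │      │                     \      / \      /
           v      v                      v    v   v    v
           H1     H2                       H1       H2
```
Figure 1: $W_1,W_2,S$ are latent. The other variables are observed.

Our contributions are as follows.

- We construct a family of identifiable *impostors* of a pure-children graph, which no such algorithm can rule out (Sec. 3).
- We prove that it can rule out every other identifiable graph. A pure-children graph can therefore be certified against identifiable graphs iff it has no two adjacent latent variables that each have exactly one parent and two children. It can be certified against arbitrary graphs iff every latent variable has at least three children (Sec. 4).
- We show that one bivariate check per two-child latent variable gives polynomial-time trustworthiness without identifiability or any condition on pathological variables (Sec. 5).

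Related works are discussed in App. A, and all proofs are in App. B.

## 2 PRELIMINARY

We consider a linear non-Gaussian acyclic model (LiNGAM) on a DAG $\mathcal G$ with vertices $\mathbf V=\mathbf L\cup\mathbf O$, where $\mathbf L$ is latent and $\mathbf O$ is observed:
$$\mathbf V=A\mathbf V+\epsilon=M\epsilon,\qquad M=(I-A)^{-1}.$$
The noises are independent, centered and non-Gaussian, with finite positive variances. Graphs are compared up to renaming latent variables. Paths are directed and may have length zero.

For a linear form $Z$ in the variables, $Z[s]$ is the coefficient of $\epsilon_s$ in $Z$. We say $s$ *loads* on $Z$ if $Z[s]\ne0$. The *column* of $s$ is $a_s=(O[s])_{O\in\mathbf O}$. The pseudo-residual (Cai et al., 2019) is
$$\mathrm R(Z_1,Z_2|Z_3)=Z_1-\frac{\mathrm{Cov}(Z_1,Z_3)}{\mathrm{Cov}(Z_2,Z_3)}Z_2.$$

**Assumption 1.** *(Faithfulness) Every minor of $M$ or $\mathrm{Cov}(\mathbf V)$ that is a nonzero polynomial in the edge coefficients and noise variances is nonzero.*

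**Remark.** This excludes a null set of parameters. Our positive results use it only for single covariances and for minors of $M$ of order at most two.

**Definition 1.** *(Graph classes) A child $V'$ of $V$ is pure if $V'$ and all its descendants have exactly one parent each.*

- *$\mathbb A$ is the class of graphs in which every latent variable has at least two children.*
- *$\mathbb I$ is the class of graphs in $\mathbb A$ such that (I1) $\mathrm{Ch}(L)\not\subset\mathrm{Ch}(V)\cup\{V\}$ for all latent $L$ and all $V\neq L$, and (I2) for every $V$, $\mathrm{Ch}(V)$ is the unique smallest set meeting all paths from $\mathrm{Ch}(V)$ to $\mathbf O$.*
- *$\mathbb P$ is the class of graphs in which every latent variable has at least two pure children and at least three neighbors.*

**Remark.** We have $\mathbb P\subset\mathbb I\subset\mathbb A$. A latent variable with fewer than two children can be absorbed or deleted without changing the observed distribution, so $\mathbb A$ is only a normalization. (I1) and (I2) are the identifiability conditions of Adams et al. (2021). $\mathbb P$ is the assumption of Li & Liu (2025). Throughout, the true model is faithful and its graph lies in $\mathbb A$.

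**Definition 2.** *(Test-based algorithm) A test-based algorithm receives $\mathrm{Cov}(\mathbf O)$ exactly and has unlimited computing power. It adaptively asks finitely many questions "is $U\mathbf O\perp\!\!\!\perp U'\mathbf O$?" for matrices $U,U'$ of its choice, receives correct answers, and then returns a graph or raises an error.*

**Remark.** This covers covariance rank tests, Triad constraints, generalized independent noise (GIN) conditions, and pseudo-residuals nested to any depth.

**Definition 3.** *(Certification) An algorithm certifies $\mathcal G$ against a class $\mathbb B$ if it returns $\mathcal G$ on every faithful model on $\mathcal G$, and on no faithful model whose graph lies in $\mathbb B\setminus\{\mathcal G\}$.*

## 3 OBSTACLES TO TRUSTWORTHY CAUSAL DISCOVERY

**§ High-level Overview.** We build a continuum of wrong models with the right covariance matrix. Each passes every test that the true model passes. It may pass further tests, but their coefficients depend on a parameter that covariances do not reveal, so finitely many guesses almost always miss them.

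**Definition 4.** *(Impostor) Let $\mathcal G\in\mathbb P$. A latent variable is binary if it has exactly two children. It is a fork if it also has exactly one parent. A chain is a path $W_1\to\dots\to W_k\to Q$ in which $k\ge2$ and every $W_r$ is a fork. Let $P$ be the parent of $W_1$, and let $H_r$ be the child of $W_r$ off the path.*

*To triangulate the chain, delete $W_1,\dots,W_k$, create latent variables $S_1,\dots,S_{k-1}$, put $S_0=P$ and $S_k=Q$, and add the edges*
$$S_{r-1}\to S_r,\qquad S_{r-1}\to H_r,\qquad S_r\to H_r\qquad(1\le r\le k).$$
*An impostor of $\mathcal G$ is obtained by triangulating one or more chains whose sets $\{W_1,\dots,W_k\}$ are pairwise disjoint and non-adjacent.*

**Example.** Fig. 1(b) is an impostor of Fig. 1(a).

**Definition 5.** *(Mimicry) $\mathcal G'$ mimics $\mathcal G$ if the following holds for almost all coefficients and noise variances on $\mathcal G$. For every test-based algorithm, some faithful model on $\mathcal G'$ has the same observed covariance and gives the same answers to all the algorithm's questions.*

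**Theorem 1.** *Every impostor of $\mathcal G\in\mathbb P$ lies in $\mathbb I\setminus\mathbb P$ and mimics $\mathcal G$.*

**Intuition.** At the level of second moments, the chain is a Brownian motion sampled at fixed times. The impostor samples it at intermediate times and recovers each $W_r$ by interpolation. The intermediate times are free.

**Example.** In Fig. 1(a), give all edges coefficient 1, and give $W_1,W_2,Q,H_1,H_2$ noise variances $1,2,1,1,1$. The same covariance arises from
$$S=P+\epsilon_S,\quad Q=S+\epsilon_Q,\quad H_1=\tfrac12(P+S)+\epsilon_{H_1},\quad H_2=\tfrac12(S+Q)+\epsilon_{H_2},$$
with noise variances $2,2,\frac32,\frac32$.

**Remark.** In Fig. 1(b), $S$ is a type-I pathological variable in the sense of Li & Liu (2025). Their algorithm is fooled even if the coefficients of its quintuple constraint are found by unrestricted search. To recognize $Q\to H_2$, it must cancel $S$ using either $P$ or $H_1$, and neither carries $\epsilon_P$ and $\epsilon_S$ in the required ratio. It then builds Fig. 1(a) and raises no error.

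**Remark.** The ambiguity can be large. In a chain of $3m$ forks, each pair $(W_{3q+1},W_{3q+2})$ can be left alone or triangulated toward either child of $W_{3q+2}$. This gives $3^m$ graphs, with between $2m$ and $3m$ latent variables on the chain.

If the truth need not be identifiable, a single binary variable is already an obstacle.

**Theorem 2.** *Let $W$ be a binary latent variable of $\mathcal G\in\mathbb P$, with children $Q$ and $H$. Adding the edge $Q\to H$ gives a graph in $\mathbb A\setminus\mathbb P$ that mimics $\mathcal G$.*

## 4 MAXIMALLY TRUSTWORTHY CAUSAL DISCOVERY

We now give a test-based algorithm that matches Thms. 1 and 2. Unless stated otherwise, the results of this section hold for every true graph in $\mathbb A$.

### 4.1 Stage 1: Merging Observed Variables

**§ High-level Overview.** We merge observed variables into a binary forest of clusters. Unlike Li & Liu (2025), we do not yet decide whether a merge reveals a latent variable.

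**§ Initialization.** Each $O\in\mathbf O$ forms an active cluster $v=\{O\}$, with surrogates $X_v=Y_v=O$.

**§ Merging.** Look for active clusters $i\ne j$ and a variable $Z$, equal to $Y_i$ or to $X_k$ for a third active cluster $k$, such that
$$\mathrm{Cov}(X_i,Z)\,\mathrm{Cov}(X_j,Z)\ne0,\qquad \mathrm R(X_i,X_j|Z)\perp\!\!\!\perp\big(Z,(X_l)_{l\text{ active},\ l\ne i,j}\big).\tag{1}$$
Multiply every variable in $j$ by $\mathrm{Cov}(X_i,Z)/\mathrm{Cov}(X_j,Z)$, so that the residual becomes $X_i-X_j$. Replace $i,j$ by the active cluster $v=i\cup j$, with $X_v=X_i$ and $Y_v=X_j$. We call $i,j$ the *parts* of $v$ and *siblings* of each other. In the statements below, $i$ may denote either part.

Repeat until no merge applies. The remaining active clusters are the *top clusters*.

**Definition 6.** *A vertex is inside $v$ if every observed variable that it reaches belongs to $v$. It is a core vertex if it is inside no cluster. We write:*

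- *$\mathrm{Cr}(v)$ for the vertices inside $v$ that load on both $X_v$ and $Y_v$, which are said to cross $v$;*
- *$\mathrm{Out}(v)$ for the vertices that reach $v$ but are not inside $v$;*
- *$\mathrm{Eq}(v)$ for the vertices whose loadings on the members of $v$ are equal and nonzero.*

Lem. 2 shows that $\mathrm{Out}(v)\subset\mathrm{Eq}(v)$, and that a unique vertex $t_v\in\mathrm{Eq}(v)$ lies on all paths from $\mathrm{Eq}(v)$ to $v$. We call $t_v$ the *anchor* of $v$.

**Definition 7.** *(Kinds of clusters) A cluster $v$ is clean if $\mathrm{Cr}(v)\subset\mathrm{Eq}(v)$. A clean cluster is open if $\mathrm{Cr}(v)=\emptyset$, and closed otherwise. A cluster $v=i\cup j$ is skew with tail $i$ if $\mathrm{Cr}(v)=\{t_i\}$ and $t_i\notin\mathrm{Eq}(v)$. Clean and skew clusters are regular.*

**Example.** In Fig. 1(a), $\{Q,H_2\}$ is closed with anchor $W_2$. In Fig. 1(b), it is skew with anchor $S$ and open tail $\{Q\}$.

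**Theorem 3.** *Suppose all clusters are regular, and let $v=i\cup j$.*

1. *If $v$ is clean, then $\mathrm{Pa}(t_i)=\{t_v\}$ when $i$ is closed, and $t_i=t_v$ otherwise.*
2. *If $v$ is skew with tail $i$, then $j$ is closed, $i$ is not closed, $\mathrm{Pa}(t_i)=\{t_v\}$, and $\mathrm{Pa}(t_j)=\{t_v,t_i\}$.*

**Theorem 4.** *If the true graph lies in $\mathbb I$, all clusters are regular.*

### 4.2 Stage 2: Inferring Relations between Top Clusters

Let $X,Y$ be the vectors of surrogates of the top clusters, and let $C=\mathrm{Cov}(X,Y)$, which is symmetric. Raise an error if $C$ is singular. For $u\neq v$, draw $u\Rightarrow v$ when $(C^{-1}X)_u$ and $Y_v$ are dependent. Raise an error if these arrows form a cycle.

Otherwise, sort the top clusters topologically, and raise an error if a leading principal minor of $C$ vanishes. Then factor
$$C=(I-B)^{-1}\,\Omega\,(I-B)^{-\top},\tag{2}$$
with $B$ strictly lower triangular and $\Omega$ diagonal. If $B_{vu}\ne0$, we call $u$ a *$B$-parent* of $v$, and $v$ a *$B$-child* of $u$.

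**Theorem 5.** *If stage 2 raises no error, then:*

1. *A top cluster is open iff it has a $B$-child.*
2. *The map $v\mapsto t_v$ is a bijection from open top clusters to core vertices.*
3. *For a clean top cluster $v$, $\mathrm{Pa}(t_v)=\{t_u:B_{vu}\ne0\}$.*
4. *A skew top cluster $v$ has exactly one $B$-parent $u$. Moreover, $t_v=t_u$, and $X_v[s]=B_{vu}X_u[s]$ for every core vertex $s$.*

**Theorem 6.** *If the true graph lies in $\mathbb P$, stage 2 raises no error.*

### 4.3 Stage 3: Identifying Latent Variables

**§ Testing.** Give each cluster $v$ a reference variable $Z_v$. It is $X_w$ if $v$ has sibling $w$, and $\sum_uB_{vu}X_u$ if $v$ is a top cluster. Call $Z_v$ *valid* if $Z_v[s]=X_v[s]$ for all $s\in\mathrm{Out}(v)$. For each part $i$ of each $v=i\cup j$, run two tests.

- **(T1)** $X_i-X_j\perp\!\!\!\perp Y_i$.
- **(T2)** The ratio $b=\mathrm{Cov}(X_j-Z_v,Y_i)/\mathrm{Cov}(X_i-Z_v,Y_i)$ is defined, $b\notin\{0,1\}$, and $(X_j-Z_v)-b(X_i-Z_v)\perp\!\!\!\perp Y_i$.

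**Theorem 7.** *Let $v=i\cup j$. Part $i$ passes (T1) iff $v$ is clean and $i$ is open. It passes (T2) iff $v$ is skew with open tail $i$ and $Z_v$ is valid. The reference $Z_i$ is valid iff $v$ is clean.*

**§ Labeling.** Label a cluster open if it passes (T1) or (T2), or if it is a top cluster with a $B$-child. Label $v$ skew with tail $i$ if its part $i$ passes (T2). Label all other clusters closed.

**§ Building the Graph.** Assign a vertex to each cluster from the top down, according to the labels.

1. Open and closed top clusters receive new vertices, joined according to $B$. A skew top cluster shares the vertex of its $B$-parent.
2. If $v$ is open or closed, each closed part receives a new child of $v$'s vertex. Each other part shares $v$'s vertex.
3. If $v$ is skew, both parts receive new children of $v$'s vertex, with an edge from the tail's vertex to the other.

The vertex of $\{O\}$ is $O$, and the remaining vertices are latent. Return the graph if it lies in $\mathbb P$. Otherwise, raise an error.

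We call $v=i\cup j$ *unchecked* if $v,i,j$ are all labeled closed. Its vertex is shared with no other cluster, so it is a binary latent variable of the output.

### 4.4 Summary

There are fewer than $|\mathbf O|$ merges, so the algorithm uses polynomially many arithmetic operations and tests.

**Theorem 8.** *Let $\mathcal G$ be the true graph.*

1. *If $\mathcal G\in\mathbb P$, the algorithm returns $\mathcal G$, and all labels are correct.*
2. *If $\mathcal G\in\mathbb I$ and the algorithm returns $\hat{\mathcal G}$, then $\mathcal G$ is $\hat{\mathcal G}$ or an impostor of $\hat{\mathcal G}$.*
3. *If the algorithm returns $\hat{\mathcal G}$ and every unchecked cluster is clean, then $\mathcal G=\hat{\mathcal G}$.*

**Theorem 9.** *Let $\mathcal G\in\mathbb P$.*

1. *For $\mathbb B\subset\mathbb I$, some test-based algorithm certifies $\mathcal G$ against $\mathbb B$ iff $\mathbb B$ contains no impostor of $\mathcal G$. In particular, $\mathcal G$ can be certified against $\mathbb I$ iff no two of its forks are adjacent.*
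2. *Some test-based algorithm certifies $\mathcal G$ against $\mathbb A$ iff $\mathcal G$ has no binary latent variable.*

*In both cases, the algorithm of this section certifies $\mathcal G$ whenever any test-based algorithm does.*

**Example.** Consider a measurement model in $\mathbb P$ with exactly two observed children per latent variable, both pure. It can always be certified against $\mathbb I$, and never against $\mathbb A$. It becomes certifiable against $\mathbb A$ once each latent variable without latent children receives a third indicator.

## 5 TRUSTWORTHINESS BEYOND INDEPENDENCE TESTS

By Thm. 8(3), it only remains to decide whether the unchecked clusters are clean. This can be read from the joint law of two observed variables.

**Theorem 10.** *Let $\varphi(x,y)$ be the characteristic function of $(X_v,Y_v)$. Then $v$ is clean iff, near the origin, $\partial_x\partial_y\log\varphi$ is a function of $x+y$ alone.*

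**Theorem 11.** *Modify the algorithm to raise an error whenever an unchecked cluster fails the condition of Thm. 10. On every faithful LiNGAM with graph $\mathcal G\in\mathbb A$, it returns $\mathcal G$ if $\mathcal G\in\mathbb P$ and raises an error otherwise.*

**Remark.** If $\mathcal G\in\mathbb I$ and all noises have finite nonzero third moments, one number suffices:
$$\mathbb E[X_vY_v(X_v-Y_v)]=\sum_s\mathbb E[\epsilon_s^3]\,X_v[s]\,Y_v[s]\,(X_v[s]-Y_v[s]).$$
The sum has no nonzero term if $v$ is clean, and exactly one if $v$ is skew. By Thm. 4 there is no other case.

## 6 CONCLUSION

Pathological variables are a real limit on what covariances and independence tests can certify. Among identifiable graphs, the ambiguity around a pure-children graph consists exactly of its triangulated chains. One polynomial-time algorithm reaches this limit, and a bivariate check removes it.

**Limitations.** All results concern the limit of infinite data, and we report no experiments. The negative results apply to yes/no tests. They do not bind methods that use higher moments or optimize a dependence measure. We characterize certifiable graphs within $\mathbb P$ only.

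## A RELATED WORKS

The closest work is Li & Liu (2025). The notion of trustworthiness, the class $\mathbb P$, and the use of two surrogates per variable are taken from them. Our merge rule adapts their test for identifiable pairs, and (T2) is a form of their quintuple constraint. They identified pathological variables as a difficulty for their proof and excluded them in their Thm. 13. We show that the difficulty is intrinsic, determine its exact extent, and remove it with a different kind of check.

Dai et al. (2022) observed that coefficients computed from covariances lose information. With one measurement per latent variable, they exhibited graphs that share all GIN conditions, and proposed searching for independent combinations instead. Our negative results hold with two pure children and against all adaptive test-based algorithms, and they come with a matching converse. The second-moment equivalence between a single latent star and a triangle is classical (see Pearl & Tarsi, 1986).

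Stage 2 adapts an idea of Schultheiss & Bühlmann (2023), who detect ancestors through the inverse covariance matrix in fully observed models and read cycles as lack of fit. The condition in Thm. 10 is the functional form of the repeated-measurement model of Kotlarski (1967). Higher-order cumulants have been used to separate direct effects from confounding by Cai et al. (2023), Schkoda et al. (2024), and Cai et al. (2025).

Li et al. (2025) replace pure children by other structural assumptions. Adams et al. (2021) and Dai et al. (2026) dispense with pure children by recovering the whole mixing matrix through overcomplete independent component analysis. That information could in principle also decide the pure children assumption. Thm. 11 does so with polynomially many independence tests and fewer than $|\mathbf O|$ bivariate checks.

## B PROOF

### B.1 Important Lemmas

We use three classical results.

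- **Darmois–Skitovich** (Kagan et al., 1973). If two linear forms in independent variables are independent, every variable with a nonzero coefficient in both is Gaussian.
- **Marcinkiewicz** (Kagan et al., 1973, Ch. 1). A characteristic function that equals the exponential of a polynomial near zero is Gaussian, possibly degenerate.
- **Lindström (1973), with Menger's theorem.** For a faithful model, the submatrix of $M$ with rows $J$ and columns $K$ has rank equal to the smallest size of a set meeting all paths from $K$ to $J$.

Hence two vectors of linear forms are independent iff no vertex loads on both. A vertex loads on a variable iff it reaches it. Two variables are correlated iff some vertex reaches both. Below, "last" refers to a fixed topological order of the true graph.

**Lemma 1.** *No vertex $c\ne s$ lies on all paths from $s$ to $\mathbf O$. The columns $a_s$ are nonzero and pairwise non-proportional.*

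*Proof.* Sinks are observed, so every vertex reaches $\mathbf O$. Fix $c$, and suppose $s\neq c$ is the last vertex all of whose paths to $\mathbf O$ contain $c$. Then $s$ is latent. Any child of $s$ other than $c$ would have the same property, so $s$ has at most one child, a contradiction. If two columns were proportional, a single vertex would lie on all paths from both vertices to $\mathbf O$, and it would differ from one of them. □

**Lemma 2.** *Every cluster $v$ has the following properties.*

1. *$\mathrm{Out}(v)\subset\mathrm{Eq}(v)$, and a unique $t_v\in\mathrm{Eq}(v)$ lies on all paths from $\mathrm{Eq}(v)$ to $v$. In particular, every path to $v$ from a vertex not inside $v$ contains $t_v$, and a member of $v$ that is not inside $v$ equals $t_v$.*
2. *If $v=i\cup j$, a vertex crosses $v$ iff it is inside $v$ but inside neither part. Also, $\mathrm{Out}(i)=\mathrm{Cr}(v)\cup\mathrm{Out}(v)$.*
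3. *If $v$ is closed, then $\mathrm{Cr}(v)=\{t_v\}$. A regular cluster has its anchor inside it iff it is closed.*
4. *If $s$ is the only vertex crossing $v$, no parent of $s$ is inside $v$.*
5. *If $v$ is regular and $p\neq t_v$ is not inside $v$, the only possible child of $p$ inside $v$ is $t_v$.*

*Proof.* Note that descendants of a vertex inside $v$ are inside $v$.

(1) We first show by induction that $\mathrm{Out}(v)\subset\mathrm{Eq}(v)\ne\emptyset$. This is clear for singletons, and later rescalings preserve it. Let $v=i\cup j$ and $s\in\mathrm{Out}(v)$. At the time of the merge, $s$ reaches a third active cluster $l$ and is inside no active cluster. It therefore loads on $X_l$, and Eq. (1) gives $X_i[s]=X_j[s]$. By induction, $s\in\mathrm{Eq}(v)$.

Next, some vertex loads on both $X_j$ and $Z$. It is inside neither part and has $X_i[s]=X_j[s]$ by Eq. (1), so it lies in $\mathrm{Eq}(v)$.

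The submatrix of $M$ with rows $v$ and columns $\mathrm{Eq}(v)$ thus has rank one, and some vertex $c$ lies on all the corresponding paths. For $s\in\mathrm{Eq}(v)$ and $O\in v$ we have $O[s]=O[c]\,c[s]$, so $c\in\mathrm{Eq}(v)$. Two such vertices would reach each other, so $c$ is unique.

(2) A vertex inside one part does not load on the other. A vertex inside $v$ but inside neither part reaches both, and by (1) it loads on all their members. Both claims follow.

(3) If $s\in\mathrm{Cr}(v)\cap\mathrm{Eq}(v)$, all paths from $s$ to $\mathbf O$ contain $t_v$, so $s=t_v$ by Lem. 1. Conversely, an anchor inside $v$ belongs to $\mathrm{Cr}(v)\cap\mathrm{Eq}(v)$, which is empty for open and skew clusters.

(4) A parent of $s$ loads on both surrogates, so it would cross $v$ if it were inside $v$.

(5) Let $p\to z$ with $z$ inside $v$. By (1), $z$ reaches $t_v$. So $t_v$ is inside $v$, the cluster is closed, and $z$ crosses it. By (3), $z=t_v$. □

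By (2), every non-core vertex crosses exactly one cluster, namely the smallest one that it is inside. Singletons are always clean, and $t_{\{O\}}=O$.

### B.2 Proof of Theoretical Results in Sec. 3

**Proof of Theorem 1.** Let $\mathcal G'$ be an impostor of $\mathcal G$. Both children of a fork are pure, so every descendant of $W_1$ has exactly one parent in $\mathcal G$.

*Step 1: $\mathcal G'\in\mathbb I\setminus\mathbb P$.* The children of $S_1$ are $H_1,H_2,S_2$. The first two have two parents, and $S_2$ is a parent of $H_2$. So $S_1$ has no pure child, and $\mathcal G'\notin\mathbb P$.

Call a set of proper descendants of $c$ a *branch* of $c$ if it contains all children of its members, and all their parents except $c$. Every latent $c$ of $\mathcal G'$ has

- (a) a branch containing some but not all of its children, and
- (b) a branch through which $c$ has two paths to $\mathbf O$ that share only $c$.

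For a latent variable retained from $\mathcal G$, its two pure children generate disjoint branches in $\mathcal G$. Each triangulation either leaves such a branch unchanged or rewires only the branch and its edges from $c$. So one branch gives (a), and their union gives (b). For $S_r$ with $0<r<k$, take $S_{r+1}$ and its descendants. This branch omits $H_r$. It contains one path through $H_{r+1}$ and a disjoint one through $S_{r+1},\dots,S_k$.

For (I1), let $R$ be as in (a), with children $z\in R$ and $z'\notin R$. If $\{z,z'\}\subset\mathrm{Ch}(V)\cup\{V\}$ with $V\ne c$, then $z$ forces $V\in R$. This forces $z'\in R$, a contradiction.

For (I2), fix $V$ and choose a branch as in (b) for each latent child of $V$. These branches contain no child of $V$. They are disjoint, because a parent of the first common vertex of two branches would put one child of $V$ in the other's branch. A set meeting all paths from $\mathrm{Ch}(V)$ to $\mathbf O$ contains every observed child. For each latent child, it contains that child or two vertices of its branch. So $\mathrm{Ch}(V)$ is the unique smallest such set.

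The same argument without triangulation shows $\mathbb P\subset\mathbb I$.

*Step 2: matching the covariance.* Rescale variables so that all edges into $W_r$, $H_r$ and $Q$ have coefficient 1. Rescaling preserves faithfulness, and we undo it in both models at the end.

For one chain, put $W_{k+1}=Q$, and let $d_r$ be the sum of the noise variances of $W_1,\dots,W_r$. Choose
$$\theta_0=0,\qquad \theta_r\in(d_r,d_{r+1})\ \ (0<r<k),\qquad \theta_k=d_{k+1},$$
and set
$$v_r=\theta_r-\theta_{r-1},\qquad b_r=(d_r-\theta_{r-1})/v_r\in(0,1).$$
Define the model on $\mathcal G'$ by
$$S_r=S_{r-1}+\epsilon'_{S_r},\qquad H_r=(1-b_r)S_{r-1}+b_rS_r+\epsilon'_{H_r}.\tag{3}$$
The new noises are non-Gaussian, with variances $v_r$ and $h'_r=h_r+b_r(1-b_r)v_r$, where $h_r=\mathrm{Var}(\epsilon_{H_r})$. Do this for every triangulated chain, and leave all other equations unchanged.

Covariances can be computed as if the noises were Gaussian. So write $W_r=P+\beta(d_r)$ for an independent standard Brownian motion $\beta$, and put $S_r=P+\beta(\theta_r)$. The interpolation errors
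$$\beta(d_r)-(1-b_r)\beta(\theta_{r-1})-b_r\beta(\theta_r)$$
are values of Brownian bridges on disjoint intervals. They have variances $b_r(1-b_r)v_r$, and they are independent of each other and of the increments $\beta(\theta_r)-\beta(\theta_{r-1})$. Hence the original variables $H_1,\dots,H_k,Q$ satisfy Eq. (3) with the stated variances. The two models therefore have the same observed covariance.

*Step 3: faithfulness.* The map $(d,h,\theta)\mapsto(v,b,h')$ is a diffeomorphism onto an open subset of $\mathbb R^{3k}$, with inverse
$$\theta_r=v_1+\dots+v_r,\qquad d_r=\theta_{r-1}+b_rv_r,\qquad h_r=h'_r-b_r(1-b_r)v_r.$$
Almost every model on $\mathcal G'$ can be rescaled to the form (3). A minor that is not identically zero is therefore not identically zero on models of this form, and the unfaithful ones are a null set among them. By Fubini's theorem, for almost all parameters on $\mathcal G$, almost every $\theta$ gives a faithful model.

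*Step 4: matching the answers.* Working upward from the leaves, Eq. (3) gives $S_r$ the column
$$a_{W_{r+1}}+b_r\,a_{H_r}\qquad(1\le r\le k),$$
where $a$ denotes columns in $\mathcal G$. These replace $a_{W_1},\dots,a_{W_{k+1}}$. All other columns are unchanged, because the chain contributes $(a_{W_2}+b_1a_{H_1})+(1-b_1)a_{H_1}=a_{W_1}$ to the column of $P$.

Let $\Pi_r$ be the plane spanned by $a_{W_{r+1}}$ and $a_{H_r}$. It also contains their sum $a_{W_r}$.

A question $(U,U')$ has answer yes iff the quadratic form $q(x)=(ux)(u'x)$ vanishes on every column, for all rows $u$ of $U$ and $u'$ of $U'$.

- Suppose the answer is yes on $\mathcal G$. Each $q$ vanishes on three pairwise non-proportional vectors of $\Pi_r$, and hence on $\Pi_r$. So the answer is yes on $\mathcal G'$ for every $\theta$.
- Suppose the answer is no on $\mathcal G$, so some $q$ is nonzero on some column. If that column is unchanged, the answer is no on $\mathcal G'$. Otherwise $q$ is nonzero on some $\Pi_r$, and $q(a_{W_{r+1}}+b\,a_{H_r})$ vanishes for at most two values of $b$. Since $k\ge2$, each $b_r$ is a nonconstant rational function of $\theta$. So the answer is no for almost every $\theta$.

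The algorithm asks finitely many questions on the model on $\mathcal G$. Almost every $\theta$ gives a faithful model with the same answers to all of them. □

**Proof of Theorem 2.** After the edge is added, $W$ has two children and neither is pure. Normalize the original edges out of $W$ to 1. Let $d=\mathrm{Var}(\epsilon_W)$ and $d'=d+\mathrm{Var}(\epsilon_Q)$. For $\theta\in(0,d)$, put $v=d'-\theta$ and $b=(d-\theta)/v$. Give $W$ and $Q$ noise variances $\theta$ and $v$, and set
$$H=(1-b)W+bQ+\epsilon'_H,\qquad \mathrm{Var}(\epsilon'_H)=\mathrm{Var}(\epsilon_H)+b(1-b)v.$$

The Brownian bridge on $[\theta,d']$ shows, as in Step 2, that the observed covariance is unchanged. The original parameters are recovered by $d=\theta+bv$ and $d'=\theta+v$, so Step 3 applies as well.

The only column that changes is $a_Q$, which becomes $a_Q+b\,a_H$. In both models, the plane spanned by $a_Q$ and $a_H$ contains three pairwise non-proportional columns. Hence every question has the same answer in both. □

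### B.3 Proof of Theoretical Results in Sec. 4

**Proof of Theorem 3.** (1) Since $v$ is clean, Lem. 2(1,2) gives $\mathrm{Out}(i)=\mathrm{Eq}(v)$.

Suppose $i$ is closed. Then $t_i$ is inside $i$ and is reached by $t_v\in\mathrm{Out}(i)$, so it has a parent. Any parent $p$ lies in $\mathrm{Out}(i)$ by Lem. 2(4). A path from $p$ through $t_i$ to $i$ must contain $t_v$, and all its vertices after $p$ are inside $i$. Hence $p=t_v$.

If $i$ is not closed, then $t_i\in\mathrm{Out}(i)=\mathrm{Eq}(v)$ and $t_v\in\mathrm{Eq}(i)$. The two anchors reach each other, so they coincide.

(2) The vertex $t_i$ crosses $v$, so it is not inside $i$, and $i$ is not closed. Also $t_v$ is not inside $v$. Since $t_i\notin\mathrm{Eq}(v)$,
$$\text{some path from }t_v\text{ to }v\text{ avoids }t_i.\tag{4}$$
By Lem. 2(1), this path ends in $j$ and contains $t_j$, so $t_j\ne t_i$. As $t_i$ reaches $t_j$, the vertex $t_j$ is inside $v$. It does not cross $v$, so it is inside $j$, and $j$ is closed.

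By Lem. 2(2,4), a parent of $t_i$ or $t_j$, other than $t_i$ itself, is not inside $v$. By Lem. 2(1), it equals $t_v$. All three possible edges are present, because $t_v$ reaches $t_i$, $t_i$ reaches $t_j$, and (4) holds. □

**Proof of Theorem 4.** We use induction. Let $v=i\cup j$ have regular parts and $\mathrm{Cr}(v)\neq\emptyset$, and let $s$ be the last vertex crossing $v$.

If $s\ne t_i$, the second vertex of a path from $s$ to $i$ is inside $i$, so it is $t_i$ by Lem. 2(5). The same holds for $j$. Thus
$$\{t_i,t_j\}\subset\mathrm{Ch}(s)\cup\{s\}.$$

Suppose another vertex crosses $v$, and let $s'$ be the last such vertex. It precedes $s$, so $s'\notin\{t_i,t_j\}$, and it is latent by Lem. 2(1). Each child of $s'$ either crosses $v$ or is inside a part. By Lem. 2(5), $\mathrm{Ch}(s')\subset\{s,t_i,t_j\}$, contradicting (I1). So $\mathrm{Cr}(v)=\{s\}$.

If $s\in\mathrm{Eq}(v)$ or $s\in\{t_i,t_j\}$, then $v$ is regular. Otherwise $s$ is latent, $\mathrm{Ch}(s)=\{t_i,t_j\}$, both parts are closed, and $t_v$ is not inside $v$. By Lem. 2(1,2,4), the only possible parent of $s$, $t_i$ or $t_j$, apart from $s$, is $t_v$.

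Since $s\notin\mathrm{Eq}(v)$, some path from $t_v$ to $v$ avoids $s$. So we may assume $t_v\to t_j$. If also $t_v\to t_i$, then (I1) fails for $s$. If not, then $t_v\to s$, because $t_v$ reaches $t_i$. Replacing $s$ by $t_i$ in $\mathrm{Ch}(t_v)$ then contradicts (I2). □

For the next two proofs, write $x_s=X[s]$ and $y_s=Y[s]$, so that $C=\sum_s\mathrm{Var}(\epsilon_s)\,x_sy_s^\top$. Call $s$ *shared* if both vectors are nonzero. There are two kinds of shared vertices.

- A core vertex has $x_s=y_s$. This vector has at least two nonzero entries and determines $a_s$.
- A vertex crossing a top cluster $v$ has $x_s$ and $y_s$ proportional to the unit vector $e_v$.

In particular, $C$ is symmetric. Ancestors of core vertices are core. By Lem. 2(1),
$$X_v[s]=X_v[t_v]\cdot t_v[s]\qquad\text{for every core vertex }s.\tag{5}$$

**Proof of Theorem 5.** Let $\tau_v=(I-B)^{-1}e_v$. Take a shared vertex $s$, and let $v$ be the first index in the support of $x_s$.

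If $(C^{-1}x_s)_u\ne0$ with $u\ne v$, then $u\Rightarrow v$. So $C^{-1}x_s$ is supported on indices at most $v$. By Eq. (2),
$$(I-B)x_s=\Omega(I-B)^{-\top}C^{-1}x_s.$$
The left side is supported on indices at least $v$, and the right side on indices at most $v$. Hence $x_s$ is proportional to $\tau_v$. Since $C$ is nonsingular, every $\tau_v$ arises in this way.

(1) We have $\tau_v=e_v$ iff $v$ has no $B$-child. In that case $\tau_v$ arises from a vertex crossing $v$. Otherwise no vertex crosses $v$, and $\tau_v$ arises from a core vertex $z_v$, which is unique by Lem. 1.

(2) By the above, $v\mapsto z_v$ is a bijection from open top clusters to core vertices. For open $v$, the anchor is core, so $t_v=z_u$ for some $u$. It loads on $X_v$, so $u\le v$. Since $z_v$ reaches $t_v$, it also loads on $X_u$, so $v\le u$. Thus $t_v=z_v$.

(3) Scale the anchor of each clean top cluster so that $X_v[t_v]=1$. By (1), $B_{vu}\ne0$ only for open $u$. For clean $v$, all proper ancestors of $t_v$ are core, using Lem. 2(4) if $v$ is closed. Eq. (5) and the identities $(I-B)x_{t_u}=e_u$ for open $u$ now give
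$$t_v-\sum_uB_{vu}t_u=\epsilon_{t_v}.$$
The variables of a LiNGAM are linearly independent, so this is the structural equation of $t_v$.

(4) For skew $v$, the anchor is core, so $t_v=t_u$ for an open $u$. The same identities give $X_v[t_v]\,t_u=\sum_wB_{vw}t_w$. By linear independence, $B_{vu}=X_v[t_v]$ is the only nonzero entry of row $v$. Eq. (5) gives the last claim. □

**Proof of Theorem 6.** All clusters are regular by Thm. 4. Say that a top cluster $w$ *hangs from* a core vertex $c$ if $c$ reaches $w$ and lies on every path from a core vertex to $w$. We use two observations.

(H1) If a pure child $z$ of a core vertex $c$ is inside the top cluster $w$, then $t_w\in\{c,z\}$ by Lem. 2(5). In both cases $w$ hangs from $c$.

(H2) Suppose distinct top clusters $i,j$ hang from $c$. Then neither $c$ nor an ancestor of $c$ reaches a third top cluster $k$, and $i$ is not open with anchor $c$. Otherwise take $Z=X_k$ or $Z=Y_i$, respectively. For core $s$, both $X_i[s]$ and $X_j[s]$ are fixed multiples of $c[s]$, and only core vertices contribute to their covariances with $Z$. So $\mathrm R(X_i,X_j|Z)$ has no core loading, Eq. (1) holds, and stage 1 would not have stopped.

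*No pure child is core.* Otherwise let $c$ be the last core pure child, with parent $p$. All children of $c$ are pure, hence not core. By (H1), and by Lem. 2(1) if $c$ is observed, every top cluster reached by $c$ hangs from $c$. There are at least two such clusters. By Lem. 1, $p$ has a path to $\mathbf O$ avoiding $c$, which ends in a third. This contradicts (H2).

*Every core vertex $c$ is the anchor of an open top cluster.* If $c$ is observed, it is the anchor of the top cluster containing it. A vertex crossing that cluster would reach $c$ and put $c$ inside it, so the cluster is open.

If $c$ is latent, two pure children $z_1,z_2$ are inside top clusters $w_1,w_2$, which hang from $c$. Suppose some $t_{w_r}=c$. Then $w_r$ is not closed. It is not skew either, since by Thm. 3(2) and Lem. 2(5) the anchor of a skew cluster has no pure child inside it. So $w_r$ is open.

Otherwise $t_{w_r}=z_r$ for both $r$, so $w_1\ne w_2$. Consider a third neighbor of $c$. If it is a child, it cannot reach $w_r$, because the only parent of $z_r$ is $c$. If it is a parent, it has a path to $\mathbf O$ avoiding $c$. Either way a third top cluster is reached, contradicting (H2).

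By (H2), distinct open top clusters have distinct anchors. So the shared vertices correspond bijectively to the top clusters: anchors for open clusters, and crossing vertices for the others.

Scale anchors as in the previous proof, and define an acyclic matrix $B^*$. For clean $v$, row $v$ holds the structural coefficients of $t_v$. For skew $v$, it has the single entry $X_v[t_v]$ at the open cluster $u$ with $t_u=t_v$. By Eq. (5), the shared vertex $s$ corresponding to $v$ has $(I-B^*)x_s$ proportional to $e_v$. Hence Eq. (2) holds with $B^*$ and a nonsingular diagonal $\Omega$.

For this $s$, the support of $C^{-1}x_s$ consists exactly of $v$ and its $B^*$-parents. The support of $y_s$ contains $v$ and otherwise only $B^*$-descendants of $v$. So $\Rightarrow$ contains every edge of $B^*$ and is contained in its ancestor relation. It is therefore acyclic, each of its topological orders makes $B^*$ triangular, and the leading principal minors of $C$ are nonzero. □

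**Proof of Theorem 7.** A vertex loading on $Y_i$ is inside $i$, crosses $v$, or lies in $\mathrm{Out}(v)$. Every vertex of the last two kinds does load on $Y_i$. No vertex inside $v$ loads on $Z_v$. The loadings on the two residuals are as follows.

| vertex $s$ | (T1) | (T2) |
|---|---|---|
| inside $i$ | $X_i[s]$ | $-bX_i[s]$ |
| in $\mathrm{Cr}(v)$ | $X_i[s]-X_j[s]$ | $X_j[s]-bX_i[s]$ |
| in $\mathrm{Out}(v)$ | $0$ | $(1-b)(X_v[s]-Z_v[s])$ |

The claim about (T1) follows at once.

If (T2) passes, the first row shows that $i$ is open, and the third that $Z_v$ is valid. The second row makes all crossing columns proportional, so at most one vertex crosses $v$, by Lem. 1. The denominator of $b$ equals $\sum_{s\in\mathrm{Cr}(v)}\mathrm{Var}(\epsilon_s)X_i[s]^2$, so exactly one vertex $s$ does. Since $b\ne1$, $s\notin\mathrm{Eq}(v)$. The anchor $t_i$ is reached by $s$ and is not inside $i$, so it crosses $v$ and equals $s$. Thus $v$ is skew with open tail $i$.

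Conversely, under these conditions $b=X_j[t_i]/X_i[t_i]\notin\{0,1\}$, and the table shows that (T2) passes. The last claim follows from $\mathrm{Out}(i)=\mathrm{Cr}(v)\cup\mathrm{Out}(v)$. □

**Proof of Theorem 8.** Suppose stage 2 raises no error. By Thms. 5(1) and 7, the labels open and skew are never wrong.

If all clusters are regular and all labels are correct, the building rules produce $\mathcal G$. Indeed, they create one vertex for each core vertex and one for each crossing vertex, and Thms. 3 and 5 give exactly the parents that the rules assign.

(2) All clusters are regular by Thm. 4. By Thm. 3(2), a skew part of a skew cluster is its tail. So the skew clusters form disjoint maximal sequences $v_1\supset\dots\supset v_k$, each the tail of the previous one. The tail $v_{k+1}$ of $v_k$ is open.

If $k=1$, then $Z_{v_1}$ is valid by Thm. 7 or Thm. 5(4), so $v_1$ and $v_2$ are labeled correctly. If $k\ge2$, then $v_1,\dots,v_{k-1}$ have no open tail and $Z_{v_k}$ is not valid. By Thms. 5(1) and 7, all of $v_1,\dots,v_{k+1}$ are then labeled closed. Every other open cluster is a top cluster or a part of a clean cluster, so all other labels are correct.

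Consider a sequence with $k\ge2$. Put $S_r=t_{v_{r+1}}$ for $0\le r\le k$, and let $H_r$ be the anchor of the closed part of $v_r$. By Thm. 3(2), $\mathcal G$ has the triangles of Def. 4 on these vertices. The algorithm instead gives each $v_r$ with $r\le k$ its own vertex $W_r$, and builds
$$S_0\to W_1\to\dots\to W_k\to S_k,\qquad W_r\to H_r.$$
When $v_1$ is a top cluster, Thm. 5(4) shows that $S_0$ is the only parent of $W_1$. The rest of the construction is unaffected.

Each $W_r$ is a fork of $\hat{\mathcal G}$ and belongs only to the skew cluster $v_r$. Its children outside $\{W_1,\dots,W_k\}$ belong to clean clusters. So the forks from different sequences are disjoint and non-adjacent, and triangulating these chains turns $\hat{\mathcal G}$ into $\mathcal G$.

(1) Stage 2 raises no error by Thm. 6, and the analysis in (2) applies. A sequence with $k\ge2$ would make $S_1$ a latent variable of $\mathcal G$ whose only children are $H_1,H_2,S_2$, none of them pure. So there is no such sequence, all labels are correct, and the algorithm returns $\mathcal G$.

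(3) Let $v$ be labeled closed. If it is a singleton or unchecked, it is clean. Otherwise some part $i$ is labeled open or skew. In the first case $i$ passed (T1), since (T2) would have labeled $v$ skew. In the second case $Z_i$ is valid. By Thm. 7, $v$ is clean in both cases.

Hence all clusters are regular, and exactly the skew ones are labeled skew. An open cluster is a top cluster, a part of a clean cluster, or the tail of a skew cluster. It is labeled open by Thm. 5(1), by (T1), or by (T2), respectively. So all labels are correct, and $\hat{\mathcal G}=\mathcal G$. □

**Proof of Theorem 9.** Suppose $\mathcal G'\ne\mathcal G$ mimics $\mathcal G$. A test-based algorithm that returns $\mathcal G$ on all faithful models on $\mathcal G$ then also returns it on some faithful model on $\mathcal G'$. Thms. 1 and 2 therefore give both "only if" statements.

The "if" statement in (1) follows from Thm. 8(1,2), and an impostor exists iff two forks are adjacent. For (2), an output without binary latent variables has no unchecked cluster, so Thm. 8(1,3) applies. □

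### B.4 Proof of Theoretical Results in Sec. 5

**Proof of Theorem 10.** Let $\psi_s$ be the logarithm of the characteristic function of $\epsilon_s$. It is twice continuously differentiable near zero. With $\alpha_s=X_v[s]$ and $\gamma_s=Y_v[s]$,
$$\partial_x\partial_y\log\varphi(x,y)=\sum_{s\in\mathrm{Cr}(v)\cup\mathrm{Out}(v)}\alpha_s\gamma_s\,\psi_s''(\alpha_sx+\gamma_sy).$$
The terms with $s\in\mathrm{Eq}(v)$ depend only on $x+y$. If $v$ is clean, there are no others.

Otherwise, consider the forms $\alpha_sx+\gamma_sy$ with $s\in\mathrm{Cr}(v)\setminus\mathrm{Eq}(v)$. By Lem. 2(1,2), the pair $(\alpha_s,\gamma_s)$ determines $a_s$. So these forms are not proportional to $x+y$, and by Lem. 1 they are not proportional to one another.

Suppose the sum is a function of $x+y$, and fix one such $s$. For $x+y$ and for each other form, take a small finite difference along a direction on which that form is constant. This removes every term except that of $s$. Hence all small differences of $\psi_s''$ of some fixed order vanish near zero. Being continuous, $\psi_s''$ is a polynomial there. By Marcinkiewicz's theorem, $\epsilon_s$ is Gaussian, a contradiction. □

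**Proof of Theorem 11.** If $\mathcal G\in\mathbb P$, all labels are correct by Thm. 8(1). Every unchecked cluster is then clean and passes the check, so $\mathcal G$ is returned. Conversely, if a graph is returned, it lies in $\mathbb P$, and it equals $\mathcal G$ by Thms. 10 and 8(3). □
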